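# An Optimal Sequential Mechanism for Multiple Sensitive Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

When a score must satisfy Demographic Parity for several sensitive attributes, it is convenient to treat them one at a time. Hu, Ratz and Charpentier (2024) proposed composing single-attribute Wasserstein barycenter corrections, and stated that every order gives the optimal fair predictor. We show that this fails for two independent binary attributes, even if the corrections are repeated. We then give a sequential mechanism that does reach the optimum. It stores one univariate function per protected group and updates these functions one attribute at a time. For any dependence between the attributes, any attribute-specific unfairness budgets and any sequence of orders, its iterates converge to the unique optimal predictor. We assume only non-atomic scores with finite second moments. For bounded scores with bounded densities, the error after $T$ passes is $O(T^{-1/2})$, however small the intersectional subgroups are. We also determine how much risk a small amount of unfairness can save. The saving is at most linear in the unfairness, and the best distribution-free constant for $r$ binary attributes is $r^{(1/2+o(1))r}$. For independent balanced binary attributes, a dimension-free bound holds with exponent $2/3$, and this exponent is optimal.

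## 1. Introduction

A model used in lending or insurance is rarely audited for a single sensitive attribute. It may have to be fair with respect to gender, race and age, each with its own tolerance. For one attribute, the best predictor under Demographic Parity (DP) is given by a Wasserstein barycenter. Merging Multiple Sensitive Attributes (MSA) into one variable makes that formula available, but it imposes parity on exponentially many subgroups and leaves no room for separate tolerances.

Hu, Ratz and Charpentier (2024), henceforth HRC, therefore measure unfairness attribute by attribute and correct the attributes in turn. Their main result states that the outcome is optimal and independent of the order. Neither property holds in general (Section 7). A correction can discard information that the optimal predictor needs, and later corrections do not restore it. We obtain both properties by keeping the original score and letting each attribute revise its earlier correction.

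### Main Contributions

- **An optimal sequential mechanism.** Our main result (Theorem 6) is that an explicit attribute-by-attribute update converges to the optimal predictor, for every vector of budgets and every sequence of orders. The iterates are deterministic, and each step uses only distribution functions conditional on one attribute. We give rates for the last iterate.
- **The form of the optimum.** The optimal predictor is described by one potential per group. For bounded scores, the Lipschitz constants of the potentials are bounded independently of the distribution and the budgets (Propositions 3 and 5). We also determine exactly when the closed form of HRC is optimal (Proposition 4).
- **Sharp risk–unfairness bounds.** Theorem 7 bounds the risk saved by relaxing exact fairness. Both the growth of its distribution-free constant and its dimension-free exponent $2/3$ are sharp.

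Section 6 adds a finite-sample guarantee. Proofs are in the supplementary materials.

### Related Work

The single-attribute solution is due to Chzhen et al. (2020) and Le Gouic, Loubes and Rigollet (2020). Relaxations were studied by Chzhen and Schreuder (2022), Generali Lince et al. (2026), and Wang, Zhang and Wong (2026). The last paper treats hard Wasserstein budgets by optimizing one quantile function per group, which requires disjoint groups. Divol and Gaucher (2024) characterize the optimum for two groups that are unobserved at prediction time.

For overlapping groups and finitely many labels, optimal classifiers add group-dependent offsets to the loss (Yang, Cisse and Koyejo 2020; Xian and Zhao 2024). For regression, Taturyan, Chzhen and Hebiri (2024) optimize an entropic dual over a grid and obtain randomized predictors. Our additive form is the continuum version of these Lagrangian rules. The uniform regularity of the multipliers, the sequential convergence theorem and the sharp trade-off bounds are, to our knowledge, new. Our exact constraint is a mean-independence constraint, as in vector quantile regression (Carlier, Chernozhukov and Galichon 2016, 2017; Kato and Wang 2026). There the output law is prescribed, whereas here it is optimized.

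Several tools are classical. Remembering past corrections is the idea of Dykstra's algorithm and of dual block ascent (Boyle and Dykstra 1986; Tseng 1993). Our one-pass estimate follows the usual analysis of block methods (Beck and Tetruashvili 2013). Lemma 8 is a form of linear programming sensitivity (Walkup and Wets 1969; Cook et al. 1986). The lower bounds use the matrices of Alon and Vũ (1997).

### Notation

The sensitive vector is $A=(A_1,\dots,A_r)$, with $A_i\in\{1,\dots,K_i\}$. A *cell* is a value $a$ with $p_a=\mathbb P(A=a)>0$, and $\mathcal A$ is the set of cells. A *group* is a pair $j=(i,k)$, with indicator $\mathbf 1_j(a)=\mathbf 1\{a_i=k\}$ and probability $p_j=\mathbb P(A_i=k)>0$. There are $K=\sum_iK_i$ groups, and $p_{\min}$ is the smallest group probability. A function on $\mathcal A$ is *additive* if it has the form $\sum_i v_i(a_i)$.

We identify a predictor $f$ with the random variable $f(X,A)$. Its law, distribution function and quantile function are $\nu_f$, $F_f$ and $Q_f$. The subscripts $f|a$ and $f|j$ denote conditioning on a cell or a group.

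## 2. Background on Wasserstein Barycenters

For laws on the real line,
$$\mathcal W_2^2(\nu,\nu')=\int_0^1(Q_\nu-Q_{\nu'})^2,\qquad \mathcal W_1(\nu,\nu')=\int_0^1|Q_\nu-Q_{\nu'}|=\int_{\mathbb R}|F_\nu-F_{\nu'}|.$$
If $\nu$ is non-atomic, the map $Q_{\nu'}\circ F_\nu$ transports it optimally to $\nu'$. The function $\mathcal W_2^2(\nu,\cdot)$ is convex under mixtures and weakly lower semicontinuous. The barycenter of laws $\nu_k$ with weights $w_k$ has quantile function $\sum_kw_kQ_{\nu_k}$. See Santambrogio (2015).

## 3. Problem Formulation

Let $\mathbb EY^2<\infty$, and let $Z=f^*(X,A)=\mathbb E[Y\mid X,A]$. We keep the assumption of HRC throughout.

**Assumption 1.** For each cell $a$, the law $\nu_{f^*|a}$ is non-atomic with finite second moment.

Predictors are square-integrable and take values in an interval $I$. In the *general case*, $I=\mathbb R$. In the *bounded case*, $Z\in[0,1]$ and $I=[0,1]$. This restriction loses nothing, since truncating a predictor to $[0,1]$ increases neither its risk nor its unfairness.

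### Risk Measure

The risk is $\mathcal R(f)=\mathbb E(Y-f)^2=\mathcal R(f^*)+2\mathcal E(f)$, where $\mathcal E(f)=\frac12\mathbb E(f-Z)^2$.

### Unfairness Measure

The *gap* of group $j$ is the function $g_j(f)=F_f-F_{f|j}$. The unfairness measures of HRC are
$$\mathcal U_i(f)=\max_k\int_I|g_{ik}(f)(y)|\,dy,\qquad \mathcal U(f)=\sum_{i=1}^r\mathcal U_i(f).$$
Thus $\mathcal U(f)=0$ means that $f$ is independent of each $A_i$ separately. We then call $f$ *exactly fair*.

**Definition 2.** Given budgets $\delta\in[0,\infty)^r$, an optimal $\delta$-fair predictor is a solution of
$$\min\{\mathcal R(f):\ \mathcal U_i(f)\le\delta_i\text{ for all }i\}.\tag{1}$$

The choice $\delta_i=\varepsilon_i\,\mathcal U_i(f^*)$ gives the $\varepsilon$-relative improvement of HRC.

### Preliminary Results

The best predictor that is independent of the whole vector $A$ is
$$f_B=\Big(\sum_{a}p_aQ_{f^*|a}\Big)\circ F_{f^*|A}(Z)$$
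(Chzhen et al. 2020; Le Gouic et al. 2020). The *barycenter correction* of a score for $A_i$ is the same formula with $A_i$ in place of $A$. Propositions 4–6 of HRC state that $f_B$ solves (1) for $\delta=0$, that composing the $r$ corrections in any order gives $f_B$, and that interpolated corrections solve the relaxed problem.

## 4. Optimal Fair Prediction with MSA

A *correction* is a family $\beta=(\beta_j)$ of functions on $I$, one per group. It defines
$$\psi_{\beta,a}(y)=\sum_j\big(\mathbf 1_j(a)-p_j\big)\int_0^y\beta_j,\qquad \tau_{\beta,a}(z)=\operatorname*{argmin}_{y\in I}\Big\{\tfrac12(y-z)^2+\psi_{\beta,a}(y)\Big\},\tag{2}$$
and the predictor $f_\beta=\tau_{\beta,A}(Z)$. We take the smallest minimizer when there are several. The map $\tau_{\beta,a}$ is nondecreasing, so rankings within a cell are never reversed. The attributes enter (2) through a sum, so their contributions commute.

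Consider the $0/1$ matrix with rows indexed by $\prod_i\{1,\dots,K_i\}$ whose columns are the constant $1$ and the indicators $\mathbf 1_j$. Its rank is $d=1+\sum_i(K_i-1)$. Set
$$H=d\times(\text{largest absolute value of a minor of this matrix}).$$
This number depends only on $K_1,\dots,K_r$. For binary attributes, Hadamard's inequality gives $H\le(r+1)^{(r+3)/2}$. For two attributes, $H=K_1+K_2-1$, because the incidence matrix of a union of two laminar families is totally unimodular (Schrijver 2003, Ch. 41).

**Proposition 3 (Characterization of exact fairness).** For $\delta=0$, problem (1) has an almost surely unique solution $f^0$, and $f^0=f_{\beta^\star}$ for some correction $\beta^\star$. In the bounded case one can take $\|\beta^\star_j\|_\infty\le H$ for all $j$.

There is a closed form whenever the score admits an additive quantile representation. The condition in (i) below is the quasi-specification of Carlier et al. (2016, 2017). It plays the role of the nestedness condition of Divol and Gaucher (2024).

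**Proposition 4 (Closed forms).**

(i) Suppose $Z=q_A(V)$, where $V$ is uniform on $(0,1)$ and independent of each $A_i$ separately, and $q_a(u)$ is additive in $a$ and strictly increasing in $u$. Then $f^0=\sum_ap_aq_a(V)$.

(ii) We have $f^0=f_B$ if and only if $a\mapsto Q_{f^*|a}(u)$ is additive for every $u\in(0,1)$.

In general we find the optimum sequentially. When attribute $i$ is visited, we add a multiple of the current gap $g_{ik}$ to each $\beta_{ik}$ and shrink the result slightly. The next section states the mechanism for all budgets, including $\delta=0$.

## 5. Extension to Approximate Fairness

Write $\langle\beta,\beta'\rangle=\sum_jp_j\int_I\beta_j\beta'_j$, and let $\mathcal H$ be the corresponding Hilbert space, with norm $\|\cdot\|$. Define
$$\mathcal L(f,\beta)=\mathcal E(f)+\langle\beta,g(f)\rangle,\qquad D(\beta)=\inf_f\mathcal L(f,\beta),\qquad N(\beta)=\sum_{i,k}p_{ik}\,\delta_i\|\beta_{ik}\|_\infty,$$
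with the convention $0\cdot\infty=0$.

**Proposition 5 (Characterization of approximate fairness).** For every $\delta$, problem (1) has an almost surely unique solution $f^\delta$. There is a correction $\beta^\star$ of at most linear growth such that
$$f^\delta=f_{\beta^\star},\qquad D(\beta^\star)-N(\beta^\star)=\mathcal E(f^\delta),\qquad N(\beta^\star)\le\tfrac12\operatorname{Var}Z.$$
In the bounded case one can take $\|\beta_j^\star\|_\infty\le(1+H)^K$ for all $j$, and $\|\beta_j^\star\|_\infty\le H$ if $\delta=0$.

In the bounded case, put $B=\|\beta^\star\|$. Then
$$B\le\sqrt r\,(1+H)^K\ \text{ always},\qquad B\le\sqrt r\,H\ \text{ if }\delta=0,\qquad B\le\frac1{8\sqrt{p_{\min}}\,\min_i\delta_i}.\tag{3}$$
The last bound follows from $N(\beta^\star)\le1/8$.

We also use a condition number of the attributes. Let $\kappa\in[0,\infty]$ be the least constant such that, for all functions $v_1,\dots,v_r$,
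$$\Big(\sum_i(\max v_i-\min v_i)^2\Big)^{1/2}\le\kappa\,\mathbb E\Big|\sum_i\big(v_i(A_i)-\mathbb Ev_i(A_i)\big)\Big|.$$
Bounds involving $\kappa$ are void when $\kappa=\infty$. For independent uniform signs, $\kappa\le2\sqrt2$ for every $r$, by the Khintchine inequality $\mathbb E|\sum_i w_iA_i|\ge|w|/\sqrt2$ (Szarek 1976). For signs whose covariance matrix has smallest eigenvalue $\lambda$, the inequality $\mathbb ES^2\le\|S\|_\infty\mathbb E|S|$ gives $\kappa\le4\sqrt r/\lambda$.

### The Sequential Mechanism

For $v\in L^1\cap L^\infty$ and $s\ge0$, let $\operatorname{clip}_s(v)$ be $v$ truncated to $[-c,c]$, where $c\ge0$ is the least level with $\int(|v|-c)_+\le s$. In particular, $\operatorname{clip}_0(v)=v$. Let $\xi$ be uniform on $[-1,1]$ and independent of $(X,A)$.

> **Mechanism.** Fix step sizes $\eta_t>0$ and noise levels $\sigma_t\ge0$, and start from $\beta=0$. In pass $t=1,2,\dots$, visit each attribute once, in any order. At attribute $i$:
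>
> 1. Compute the gaps $g_{i1},\dots,g_{iK_i}$ of $\tau_{\beta,A}(Z+\sigma_t\xi)$, for the current $\beta$.
> 2. For each $k$, set
> $$\beta_{ik}\leftarrow\frac{t}{t+2(r+1)^2}\ \operatorname{clip}_{\eta_t\delta_i}\big(\beta_{ik}+\eta_t\,g_{ik}\big).$$
>
> After $T$ passes, output $f_T=f_\beta$.

The noise is used only to compute the gaps, so $f_T$ is deterministic.

**Theorem 6 (Optimal sequential mechanism).** Let $\delta\in[0,\infty)^r$, and let the order within each pass be arbitrary.

(i) With $\eta_t=\sigma_t=t^{-1/2}$, we have $f_T\to f^\delta$ in probability.

(ii) In the bounded case, suppose each $\nu_{f^*|a}$ has a density bounded by $L$. With $\eta_t=1/(2L)$ and $\sigma_t=0$, for every $T\ge1$,
$$\mathbb E|f_T-f^\delta|\le\min\left\{\frac{6L(r+1)B}{T^{1/2}},\ \frac{3L^{3/4}\sqrt{(r+1)\kappa}}{T^{1/4}}\right\}+\frac{\sqrt L}{T}.$$

If $e_T$ denotes this bound, then $|\mathcal R(f_T)-\mathcal R(f^\delta)|\le2e_T$ and $\mathcal U_i(f_T)\le\delta_i+e_T/p_{\min}$. By (3), the rate $T^{-1/2}$ is uniform over all laws of $A$ and all budgets. The number of passes needed is polynomial in $r$ when the budgets and group probabilities are bounded below. It is also polynomial in $r$ and $\kappa$ for every budget, including exact fairness.

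### The Risk–Unfairness Trade-off

The same corrections control how much accuracy is gained by giving up exact fairness.

**Theorem 7 (Sharp trade-off).** In the bounded case, every predictor $f$ satisfies
$$\mathcal R(f^0)-\mathcal R(f)\le\min\Big\{2H\,\mathcal U(f),\ \tfrac43\big(\kappa\,\mathcal U(f)\big)^{2/3}\Big\}.\tag{4}$$
Both bounds are sharp in the following sense.

(i) Let $C_r$ be the least constant such that $\mathcal R(f^0)-\mathcal R(f)\le C_r\,\mathcal U(f)$ for all $f$ and all bounded instances with $r$ binary attributes. Then $C_r=r^{(1/2+o(1))r}$.

(ii) For independent uniform binary attributes, $\mathcal R(f^0)-\mathcal R(f)\le\frac83\,\mathcal U(f)^{2/3}$ for every $r$. The exponent $2/3$ cannot be increased, even if $\frac83$ is replaced by $e^{O(r)}$.

Part (i) also shows that the bound $H$ in Proposition 3 has the correct growth for binary attributes.

## 6. Data-Driven Procedure

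Let $\hat f$ be a fixed estimator of $f^*$ with values in $[0,1]$, and let $(X^l,A^l)_{l\le n}$ be an i.i.d. unlabeled sample. As in Taturyan et al. (2024), we take the $K$ group probabilities as known. Write $\ell_{\beta,a}(z)$ for the minimum value in (2). For $\gamma>0$, solve the concave problem
$$\hat\beta=\operatorname*{argmax}_{\beta\in\mathcal H}\ \frac1n\sum_{l=1}^n\ell_{\beta,A^l}\big(\hat f(X^l,A^l)\big)-N(\beta)-\frac\gamma2\|\beta\|^2,$$
and predict $\hat f^\delta(x,a)=\tau_{\hat\beta,a}(\hat f(x,a))$.

**Corollary (Finite samples).** In the setting of Theorem 6(ii),
$$\mathbb E|\hat f^\delta-f^\delta|\le2\sqrt L\left(\min\Big\{\frac{\gamma B^2}2,\frac{\kappa\sqrt\gamma}3\Big\}+\frac{2K}{\gamma n}\right)^{1/2}+5\sqrt{L\,\mathbb E|\hat f-f^*|}.$$

With $\gamma=2\sqrt{K/n}/B$, the first term is at most $\sqrt{8LB}\,(K/n)^{1/4}$. The bound involves the number of groups and not the number of cells, so it applies even when most cells are never observed.

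## 7. Case Studies with Two Sensitive Attributes

Let $A_1,A_2$ be uniform on $\{0,1\}$ and $X$ uniform on $[0,1]$, all independent. Put $Y=Z=\mu(A)+X$. We represent a score of this form by its four shifts on the cells $(00,01,10,11)$. In the examples below, a barycenter correction averages the lower shifts of the two groups, and likewise the upper shifts.

**The order matters.** Take $\mu=(0,1,3,2)$. Correcting $A_1$ gives $(1,2,2,1)$, which is exactly fair and has risk $1$. Correcting $A_2$ first gives $(\frac12,\frac12,\frac52,\frac52)$. Correcting $A_1$ next gives $f_B=\frac32+X$, which has risk $\frac54$.

**Every order can be suboptimal.** Take $\mu=(0,1,1,4)$. Correcting $A_1$ gives $(\frac12,\frac52,\frac12,\frac52)$, and correcting $A_2$ then gives $\frac32+X$, with risk $\frac94$. The other order gives the same result by symmetry. However, $(2,1,1,2)$ is exactly fair and has risk $2$.

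These examples contradict Propositions 4 and 5 of HRC, and their Proposition 6 at $\varepsilon=0$. An exactly fair score is fixed by every barycenter correction, so further passes do not help. By Theorem 6, our mechanism converges to the optimum in both examples.

## 8. Conclusion

The optimal predictor for several sensitive attributes can be reached one attribute at a time, in any order and with separate budgets, provided that earlier corrections are stored and revised. The optimum is reached in the limit of many passes. The bounds of Theorem 7 are sharp, but we do not claim that the rates in $T$ or $n$ are optimal.

## Supplementary Materials

We begin with facts used throughout. Suppose $\beta\in\mathcal H$ or $\beta$ has at most linear growth. Fubini's theorem gives $\langle\beta,g(f)\rangle=\mathbb E\psi_{\beta,A}(f)$, and hence
$$\mathcal L(f,\beta)=\mathbb E\big[\tfrac12(f-Z)^2+\psi_{\beta,A}(f)\big].\tag{5}$$
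We also have $\mathbb E\psi_{\beta,A}(y)=0$ for each fixed $y$, and $\langle\beta,g(f)\rangle\le N(\beta)$ whenever $f$ is feasible for (1).

For $\beta\in\mathcal H$, the function $\psi_{\beta,a}$ is $\frac12$-Hölder. The minimum in (2) is therefore attained, and $\tau_{\beta,a}(z)-z$ is bounded when $I=\mathbb R$. It follows that $D(\beta)=\mathcal L(f_\beta,\beta)=\mathbb E\ell_{\beta,A}(Z)$. The function $D$ is concave, with supergradient $g(f_\beta)$ at $\beta$. Finally,
$$\varphi_{\beta,a}(z)=\tfrac12z^2-\ell_{\beta,a}(z)$$
is a maximum of affine functions of $z$. It is thus convex, with subgradient $\tau_{\beta,a}(z)$.

### A. Proofs of the characterizations

**Lemma 8 (Lipschitz selection).** Let $J$ be a set of groups. There is a map $s:\mathbb R^{\mathcal A}\to\mathbb R^J$, $H$-Lipschitz for the sup norms, such that $u=s(G)$ solves
$$\sum_{j\in J}(\mathbf 1_j(a)-p_j)\,u_j\ge G_a\quad\text{for all }a\in\mathcal A\tag{6}$$
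whenever this system has a solution.

*Proof.* Form a matrix $M$ with rows indexed by $\mathcal A$. Its columns are the constant $1$ and a maximal family of indicators $\mathbf 1_j$, $j\in J$, keeping the columns linearly independent. Let $p=(p_a)$ and $c=M^\top p$, and consider the linear program
$$\min\{c^\top x:\ Mx\ge G\}.$$
It is always feasible. If (6) is solvable, its left side is a mean-zero vector in the column space of $M$, so the value is at most $0$. An optimal $x=(x_0,u)$ then satisfies $x_0\le-\sum_j p_ju_j$. Hence $u$, extended by zeros, solves (6). It remains to choose an optimal $x$ that is Lipschitz in $G$.

Since $M^\top$ is onto and all $p_a>0$, the point $c$ is interior to the cone generated by the rows of $M$. Choose $c'$ in this cone, outside every proper subspace spanned by rows. Take it so close to $c$ that every cone generated by a set of rows which contains $c'$ also contains $c$. This is possible because there are finitely many such cones and they are closed.

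Call a basis $R$ of rows *admissible* if its cone contains $c'$. For each $G$, the program with objective $c'$ is feasible and bounded. It therefore has an optimal basis, that is, an admissible $R$ for which $M_R^{-1}G_R$ is feasible. For any such $R$, the coordinates of $c'$ in the basis $R$ are strictly positive. Thus $M_R^{-1}G_R$ is the unique optimum $x(G)$ for $c'$. It is also optimal for $c$, which lies in the same cone.

The finitely many closed convex sets $\{G: MM_R^{-1}G_R\ge G\}$, with $R$ admissible, cover $\mathbb R^{\mathcal A}$. On each of them $x(G)$ is linear, with Lipschitz constant at most $H$ by Cramer's rule. Restricting to line segments shows that $x$ is $H$-Lipschitz. ∎

**Proof of Propositions 3 and 5.**

*Step 1: duality.* We use the lopsided minimax theorem (Aubin and Ekeland 1984, Ch. 6, §2). It concerns a real function on a product of two convex sets that is concave in the second variable, and convex and lower semicontinuous in the first. If the sublevel sets in the first variable are compact for one value of the second, then $\min\sup=\sup\inf$.

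Let the first variable be a family $\nu=(\nu_a)$ of laws on $I$ with finite second moments, with the weak topology. Let the second be a bounded, compactly supported $\beta$. Apply the theorem to
$$\sum_ap_a\Big[\tfrac12\mathcal W_2^2(\nu_{f^*|a},\nu_a)+\int\psi_{\beta,a}\,d\nu_a\Big]-N(\beta).$$
Each $\psi_{\beta,a}$ is bounded and continuous. At $\beta=0$ the sublevel sets are closed and have bounded second moments, so they are compact.

Among predictors with cell laws $\nu_a$, the smallest value of $\mathcal E$ is $\frac12\sum_ap_a\mathcal W_2^2(\nu_{f^*|a},\nu_a)$, and it is attained by monotone transport. The supremum over $\beta$ equals this value if the budgets are met, and is $+\infty$ otherwise. The infimum over $\nu$ is $D(\beta)-N(\beta)$. Hence (1) has a solution, whose value $\mathcal E^\delta$ of $\mathcal E$ satisfies
$$\mathcal E^\delta=\sup\{D(\beta)-N(\beta):\ \beta\text{ bounded and compactly supported}\}.\tag{7}$$
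Since $D(0)=0$, we may restrict to $\beta$ with $D(\beta)\ge N(\beta)$. Testing $D$ with the constant predictor $\mathbb EZ$ then gives
$$0\le N(\beta)\le D(\beta)\le\tfrac12\operatorname{Var}Z.\tag{8}$$

*Step 2: replacing part of a correction.* Fix such a $\beta$ and put
$$G_a(y)=\sup_{z\in I}\big\{\ell_{\beta,a}(z)-\tfrac12(y-z)^2\big\}\le\psi_{\beta,a}(y).$$
In the bounded case, $G_a$ is $1$-Lipschitz. In the general case, consider
$$w_a(y)=G_a(y)+\mathbb E\big[\tfrac12(y-Z)^2-\ell_{\beta,a}(Z)\mid A=a\big].$$
These functions are convex and nonnegative, and $\sum_ap_aw_a(y)\le\frac12\mathbb E(y-Z)^2$ because $D(\beta)\ge0$. Their slopes therefore grow at most linearly. So $|G_a'(y)|\le C(1+|y|)$ almost everywhere, with $C$ independent of $\beta$.

Given a set $J$ of groups, let
$$\tilde G_a(y)=G_a(y)-\sum_{j\notin J}(\mathbf 1_j(a)-p_j)\int_0^y\beta_j.$$
System (6) with right side $\tilde G(y)$ is solved by $u_j=\int_0^y\beta_j$. Define $\tilde\beta_j=\frac{d}{dy}s_j(\tilde G(y))$ for $j\in J$, and $\tilde\beta_j=\beta_j$ otherwise. By Lemma 8, there is a mean-zero function $b$ on $\mathcal A$ with $\psi_{\tilde\beta,a}(y)+b(a)\ge G_a(y)$. By (5) and the definition of $G_a$, every $f$ then has $\mathcal L(f,\tilde\beta)\ge\mathbb E\ell_{\beta,A}(Z)$. Thus
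$$D(\tilde\beta)\ge D(\beta),\qquad |\tilde\beta_j(y)|\le H\Big(\max_a|G_a'(y)|+\sum_{l\notin J}\|\beta_l\|_\infty\Big)\quad(j\in J).\tag{9}$$

*Step 3: uniform bounds.* In the general case, let $J$ be the set of groups with zero budget. The replacement leaves $N$ unchanged, and (8) bounds the components outside $J$. So $|\tilde\beta_j(y)|\le C'(1+|y|)$ for all $j$, with $C'$ independent of $\beta$.

In the bounded case with $\delta=0$, let $J$ contain all groups. Then $\|\tilde\beta_j\|_\infty\le H$.

In the bounded case with arbitrary $\delta$, number the groups so that $c_j=\|\beta_j\|_\infty$ is nondecreasing. Let $l$ be the first index with $c_l>H(1+c_1+\dots+c_{l-1})$, and take $J=\{l,\dots,K\}$. If there is no such index, take $l=K+1$ and $J=\emptyset$. By (9), no sup norm increases, so $N(\tilde\beta)\le N(\beta)$. By induction, $1+c_1+\dots+c_j\le(1+H)^j$ for $j<l$. Hence every component of $\tilde\beta$ is bounded by $(1+H)^K$.

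*Step 4: attainment and uniqueness.* Apply Step 3 to a maximizing sequence in (7), and extract a subsequence along which $\tilde\beta/(1+|y|)$ converges weak-$*$ in $L^\infty$. For every predictor $f$, the function $(1+|y|)g_j(f)$ is integrable. So $D$ is an infimum of continuous affine functions and is upper semicontinuous. The function $N$ is lower semicontinuous. The limit $\beta^\star$ therefore obeys the bounds of Step 3 and satisfies $D(\beta^\star)-N(\beta^\star)\ge\mathcal E^\delta$. In particular, (8) holds for $\beta^\star$.

For any solution $f$ of (1),
$$D(\beta^\star)\le\mathcal L(f,\beta^\star)\le\mathcal E^\delta+N(\beta^\star)\le D(\beta^\star).$$
So equality holds throughout, and $f$ minimizes (5). It follows that $f$ almost surely minimizes the expression in (2) at $(Z,A)$. Otherwise, replacing $f$ by a suitable rational number on an event of positive probability would lower (5).

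If $y$ and $y'$ are minimizers in (2) for $z<z'$, adding the two optimality inequalities gives $y\le y'$. Thus only countably many $z$ have more than one minimizer. By Assumption 1, $f=f_{\beta^\star}$ almost surely. ∎

**Proof of Proposition 4.** (i) Strict monotonicity makes $V$ a function of $(Z,A)$. Let $f$ be exactly fair, fix $y$, and let $u=F_f(y)$. If $u\in(0,1)$, then
$$\big(Z-q_A(u)\big)\big(\mathbf 1\{V>u\}-\mathbf 1\{f>y\}\big)\ge0.$$
The two events have equal probability, and each is independent of every $A_i$. As $q_A(u)$ is additive, it contributes nothing to the expectation. Since $\{V>u\}=\{Q_f(V)>y\}$, we obtain
$$\mathbb E\big[Z\,(\mathbf 1\{Q_f(V)>y\}-\mathbf 1\{f>y\})\big]\ge0.$$
This holds trivially for $u\in\{0,1\}$. Integrating over $y$ gives $\mathbb E[ZQ_f(V)]\ge\mathbb E[Zf]$. The variables $Q_f(V)$ and $f$ have the same law, so $\mathcal E(Q_f(V))\le\mathcal E(f)$. Every function of $V$ is exactly fair, and the best one is $\mathbb E[Z\mid V]$. By additivity, this equals $\sum_ap_aq_a(V)$.

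(ii) Write $Q_a=Q_{f^*|a}$ and $\bar Q=\sum_ap_aQ_a$. These functions are strictly increasing and left-continuous. If $Q_a(u)$ is additive, apply (i) with $V=F_{f^*|A}(Z)$.

Conversely, suppose $f^0=f_B$. The function $\theta_a(y)=\frac12y^2+\psi_{\beta^\star,a}(y)$ is additive in $a$. For almost every $u$ and all $a$, the point $\bar Q(u)$ minimizes $\theta_a(y)-yQ_a(u)$. For two such values $u'<u$, this gives
$$Q_a(u')\le\frac{\theta_a(\bar Q(u))-\theta_a(\bar Q(u'))}{\bar Q(u)-\bar Q(u')}\le Q_a(u).$$
Letting $u'\uparrow u$ shows that $Q_a(u)$ is a limit of additive functions, and hence additive. Left continuity extends this to every $u$. ∎

### B. Proof of the main theorem

We write $\beta_i$ and $g_i$ for the blocks belonging to attribute $i$. The next lemma holds for any square-integrable score in place of $Z$, in particular for $Z+\sigma\xi$.

**Lemma 9 (Growth and smoothness).** Let $\beta\in\mathcal H$ and let $f$ be a predictor. Let $\Omega_y$ be the event that exactly one of $f$ and $f_\beta$ is at most $y$, and put $z_a(y)=\sup\{z:\tau_{\beta,a}(z)\le y\}$. Then
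$$\mathcal L(f,\beta)-D(\beta)\ge\int_I\mathbb E\big[|Z-z_A(y)|\mathbf 1_{\Omega_y}\big]\,dy.\tag{10}$$
If the score has density at most $L$ in each cell, then
$$\mathcal L(f,\beta)-D(\beta)\ge\frac{\rho^2}{4L},\qquad\text{where }\ \rho^2=\sum_ap_a\int_I\mathbb P(\Omega_y\mid A=a)^2\,dy.\tag{11}$$
In that case, for $\beta'\in\mathcal H$ and $\Sigma=\sum_l\|\beta'_l-\beta_l\|$ (a sum over attributes),
$$\|g_i(f_{\beta'})-g_i(f_\beta)\|\le2L\Sigma,\qquad D(\beta')\ge D(\beta)+\langle\beta'-\beta,g(f_\beta)\rangle-L\Sigma^2.\tag{12}$$

*Proof.* Fix a cell $a$ and drop the subscripts on $\psi,\ell,\varphi,\tau$. For $x\in I$ and all real $z,z'$, the inequality $\frac12(x-z')^2+\psi(x)\ge\ell(z')$ gives
$$\tfrac12(x-z)^2+\psi(x)-\ell(z)\ge x(z'-z)-\varphi(z')+\varphi(z)=\int_z^{z'}(x-\tau(w))\,dw.$$
Take the supremum over $z'$. If $x\ge\tau(z)$, it equals
$$\int_z^\infty(x-\tau(w))_+\,dw=\int_{\tau(z)}^x(z_a(y)-z)\,dy.$$
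If $x<\tau(z)$, it equals $\int_x^{\tau(z)}(z-z_a(y))\,dy$. Both integrands are nonnegative. Setting $(x,z)=(f,Z)$ and taking expectations proves (10).

Under the density bound, put $b=\mathbb P(\Omega_y\mid A=a)$. Then
$$\mathbb E\big[|Z-z_a(y)|\mathbf 1_{\Omega_y}\mid A=a\big]\ge\int_0^\infty(b-2Ls)_+\,ds=\frac{b^2}{4L},$$
which proves (11).

Now take $f=f_{\beta'}$ and $\chi_y=\mathbf 1\{f\le y\}-\mathbf 1\{f_\beta\le y\}$. By Jensen's inequality,
$$\|g_i(f)-g_i(f_\beta)\|^2=\int_I\operatorname{Var}\big(\mathbb E[\chi_y\mid A_i]\big)\,dy\le\rho^2.$$
Add (11) to the same inequality with $\beta$ and $\beta'$ exchanged. This gives
$$\frac{\rho^2}{2L}\le\langle\beta-\beta',g(f)-g(f_\beta)\rangle\le\rho\Sigma,$$
and hence the first part of (12). For the second part,
$$D(\beta')=\mathcal L(f,\beta)+\langle\beta'-\beta,g(f)\rangle\ge D(\beta)+\langle\beta'-\beta,g(f_\beta)\rangle+\frac{\rho^2}{4L}-\rho\Sigma,$$
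and the last two terms sum to at least $-L\Sigma^2$. ∎

Define the duality gap $\Gamma(\beta)=\mathcal E^\delta-D(\beta)+N(\beta)$. Feasibility of $f^\delta$ gives $\mathcal L(f^\delta,\beta)-D(\beta)\le\Gamma(\beta)$. When $I=[0,1]$, we also have $\mathbb E|f-f_\beta|=\int_0^1\mathbb P(\Omega_y)\,dy\le\rho$. In the setting of Theorem 6(ii), (11) therefore yields
$$\mathbb E|f_\beta-f^\delta|\le2\sqrt{L\,\Gamma(\beta)}.\tag{13}$$

**Lemma 10 (Smoothing).** In the bounded case, let $\beta$ be bounded with $D(\beta)\ge0$, and let $h>0$. There is a correction $\beta^h$ such that, for all $j$ and $y$,
$$D(\beta^h)\ge D(\beta)-\frac{h^2}6,\qquad\|\beta^h_j\|_\infty\le\|\beta_j\|_\infty,\qquad\sum_i\max_k\beta^h_{ik}(y)^2\le\frac{\kappa^2}{4h^2}.$$
In particular, $\|\beta^h\|$ and every $\|\beta_j^h\|_\infty$ are at most $\kappa/(2h)$.

*Proof.* Extend $\beta$ by zero, so that $\psi_a=\psi_{\beta,a}$ is constant on each side of $[0,1]$. For $z\in[0,1]$, the inequality $\frac12(y-z)^2+\psi_a(y)\ge\ell_{\beta,a}(z)$ then holds for all real $y$. Apply it at $y+h\xi$ and average over $\xi$:
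$$\tfrac12(y-z)^2+\tfrac16h^2+\mathbb E_\xi\psi_a(y+h\xi)\ge\ell_{\beta,a}(z).$$
Let $\bar\beta_j(y)=\mathbb E_\xi\beta_j(y+h\xi)$. Its potential differs from $\mathbb E_\xi\psi_a(y+h\xi)$ by a mean-zero function of $a$. Hence $D(\bar\beta)\ge D(\beta)-h^2/6$.

Since $\ell_{\beta,a}\le\frac12+\min\psi_a$ on $[0,1]$ and $D(\beta)\ge0$, we have $\mathbb E\min\psi_A\ge-\frac12$. For every $y$, the nonnegative variable $\psi_A(y)-\min\psi_A$ thus has mean at most $\frac12$. It follows that
$$\mathbb E\Big|\sum_j(\mathbf 1_j(A)-p_j)\bar\beta_j(y)\Big|=\frac{\mathbb E|\psi_A(y+h)-\psi_A(y-h)|}{2h}\le\frac1{2h}.$$
For each $i$ and $y$, subtract from all $\bar\beta_{ik}(y)$ the point of $[\min_k\bar\beta_{ik}(y),\max_k\bar\beta_{ik}(y)]$ nearest to zero. Call the result $\beta^h$. This leaves the potential unchanged and increases no absolute value. Moreover, $|\beta^h_{ik}(y)|$ is at most the length of that interval. The definition of $\kappa$ gives the last bound. ∎

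**Proof of Theorem 6.** Put $\gamma_t=2(r+1)^2/(t\eta_t)$, and define
$$D_t(\beta)=\mathbb E\ell_{\beta,A}(Z+\sigma_t\xi)-\tfrac16\sigma_t^2=\tfrac12\mathbb EZ^2-\mathbb E\varphi_{\beta,A}(Z+\sigma_t\xi),$$
$$\Lambda_t(\beta)=\mathcal E^\delta-D_t(\beta)+N(\beta)+\tfrac12\gamma_t\|\beta\|^2.$$
The function $\sigma\mapsto\mathbb E\varphi_{\beta,A}(Z+\sigma\xi)$ is finite, convex and even. Under both schedules, $\sigma_t$ and $\gamma_t$ are nonincreasing and tend to zero. Hence
$$\Lambda_t(\beta)\downarrow\Gamma(\beta)\quad\text{as }t\to\infty.\tag{14}$$
Under both schedules, $Z+\sigma_t\xi$ has density at most $1/(2\eta_t)$ in each cell. So (12) applies to $D_t$ with $2L=1/\eta_t$. All iterates lie in $L^1\cap L^\infty$, because the gaps do.

*Step 1: one update.* Fix $t$ and write $\eta=\eta_t$, $\gamma=\gamma_t$. If $b=\operatorname{clip}_s(v)$, then $\|v-b\|_1\le s$ and $\int(v-b)b=s\|b\|_\infty$. Thus $v-b$ is a subgradient of $s\|\cdot\|_\infty$ at every positive multiple of $b$. The shrinking factor in the mechanism equals $1/(1+\eta\gamma)$. Consequently, the new block minimizes
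$$b\mapsto-\langle g_i,b-\beta_i\rangle+\frac1{2\eta}\|b-\beta_i\|^2+N_i(b)+\frac\gamma2\|b\|^2,\tag{15}$$
where $g_i$ is the block of gaps used and $N_i$ is the part of $N$ belonging to attribute $i$.

By (12), this function plus a constant lies above $\Lambda_t$, viewed as a function of block $i$, with equality at $\beta_i$. It is also $1/\eta$-strongly convex. If $\Delta_i$ is the change in the block, then $\Lambda_t$ falls by at least $\|\Delta_i\|^2/(2\eta)$.

*Step 2: one pass.* Let $\beta^t$ be the state after pass $t$, and let $\Delta=\beta^t-\beta^{t-1}$. Summing over the attributes gives
$$\Lambda_t(\beta^{t-1})-\Lambda_t(\beta^t)\ge\frac{\|\Delta\|^2}{2\eta}.\tag{16}$$
Let $g^+$ denote the gaps of $\tau_{\beta^t,A}(Z+\sigma_t\xi)$. By the optimality condition for (15), the vector $w$ with blocks $w_i=g_i-g_i^+-\Delta_i/\eta$ is a subgradient of $\Lambda_t$ at $\beta^t$. Whatever the order, (12) gives $\|g_i-g_i^+\|\le\sqrt r\,\|\Delta\|/\eta$. Hence $\|w\|\le(r+1)\|\Delta\|/\eta$.

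Fix $\beta^\circ\in\mathcal H$ with $N(\beta^\circ)<\infty$. Since $\Lambda_t$ is $\gamma$-strongly convex, (16) yields
$$\Lambda_t(\beta^t)-\Lambda_t(\beta^\circ)\le\frac{\|w\|^2}{2\gamma}\le\frac{(r+1)^2}{\gamma\eta}\cdot\frac{\|\Delta\|^2}{2\eta}\le\frac t2\big(\Lambda_t(\beta^{t-1})-\Lambda_t(\beta^t)\big).$$

*Step 3: all passes.* Put $\lambda_t=\Lambda_t(\beta^t)$ and $\lambda_0=\Lambda_1(0)$. The last display and (14) give
$$(t+2)\lambda_t\le t\lambda_{t-1}+2\Lambda_t(\beta^\circ).$$
Multiplying by $t+1$ and summing,
$$\Gamma(\beta^T)\le\lambda_T\le\frac{2\lambda_0+2\sum_{t=1}^T(t+1)\Lambda_t(\beta^\circ)}{(T+1)(T+2)}.\tag{17}$$

*Step 4: proof of (i).* By (14) and (17), $\limsup_T\Gamma(\beta^T)\le\Gamma(\beta^\circ)$. By (7), the right side can be made arbitrarily small. So $\Gamma(\beta^T)\to0$.

Let $\omega(s)=\max_a\sup_z\mathbb P(|Z-z|\le s\mid A=a)$. By Assumption 1, $\omega(s)\to0$ as $s\to0$. Apply (10) with $f=f^\delta$ and $\beta=\beta^T$. For all $R,s>0$, Markov's inequality gives
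$$\int_{I\cap[-R,R]}\mathbb P(\Omega_y)\,dy\le2R\,\omega(s)+\frac{\Gamma(\beta^T)}s.$$
The left side is the $L^1$ distance between the truncations of $f_T$ and $f^\delta$ to $[-R,R]$. Letting $T\to\infty$ and then $s\to0$ shows that it tends to zero. Since $R$ is arbitrary, $f_T\to f^\delta$ in probability.

*Step 5: proof of (ii).* Here $\lambda_0=\mathcal E^\delta\le\frac18$ and $\Lambda_t(\beta^\circ)=\Gamma(\beta^\circ)+2L(r+1)^2\|\beta^\circ\|^2/t$. So (17) gives
$$\Gamma(\beta^T)\le\Gamma(\beta^\circ)+\frac{8L(r+1)^2\|\beta^\circ\|^2}{T}+\frac1{4T^2}.$$
Taking $\beta^\circ=\beta^\star$ and using (13) proves the first bound.

For the second, take $\beta^\circ=(\beta^\star)^h$ from Lemma 10. The first two terms are then at most $h^2/6+2L(r+1)^2\kappa^2/(h^2T)$. The minimum over $h$ is $2(r+1)\kappa\sqrt{L/(3T)}$, and (13) completes the proof. ∎

### C. Proofs of the trade-off and sample bounds

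**Proof of Theorem 7.**

*Upper bounds.* For any bounded $\beta$ and any predictor $f$,
$$D(\beta)\le\mathcal L(f,\beta)\le\mathcal E(f)+\mathcal U(f)\max_j\|\beta_j\|_\infty.$$
Let $\beta^\star$ be the correction for $\delta=0$, so that $D(\beta^\star)=\mathcal E(f^0)$. Taking $\beta=\beta^\star$ gives $\mathcal E(f^0)-\mathcal E(f)\le H\,\mathcal U(f)$. Taking $\beta=(\beta^\star)^h$ gives
$$\mathcal E(f^0)-\mathcal E(f)\le\frac{h^2}6+\frac{\kappa\,\mathcal U(f)}{2h}.$$
If $\mathcal U(f)>0$, choose $h=(\kappa\,\mathcal U(f))^{1/3}$. Doubling these bounds gives (4), and with it the upper bounds in (i) and (ii).

*An ill-conditioned matrix.* Alon and Vũ (1997) proved that the largest absolute value of an entry of the inverse of an invertible $n\times n$ matrix with $0/1$ entries is $n^{(1/2+o(1))n}$. Let $C$ be an extremal matrix of order $r-1$, and set
$$W=\begin{pmatrix}1&\mathbf 1^\top\\ \mathbf 1&\mathbf 1\mathbf 1^\top-2C\end{pmatrix}.$$
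This $\pm1$ matrix is invertible, and the lower right block of its inverse is $-\frac12C^{-1}$. Let $1/\zeta$ be the largest absolute entry of $W^{-1}$. By the cited theorem and Hadamard's inequality, $\zeta=r^{-(1/2+o(1))r}$.

Let $w_1,\dots,w_r$ be the rows of $W$. Rescale a row of $W^{-1}$ containing the largest entry, and relabel the $w_l$. We obtain $v\in[-1,1]^r$ with
$$v_1=1,\qquad\Big\|\sum_lv_lw_l\Big\|_1=\zeta.$$
A column of $W^{-1}$ gives a vector $c$ with $c\cdot w_l=\mathbf 1\{l=1\}$ and $\|c\|_1\le r/\zeta$. The set $S=\{\pm w_1,\dots,\pm w_r\}$ consists of $2r$ distinct points.

In both constructions below, each $A_i$ is uniform on $\{\pm1\}$ and $Y=X=Z$. Then
$$\mathcal U_i(f)=\int\big|\mathbb E[A_i\mathbf 1\{f\le y\}]\big|\,dy,\qquad\mathbb E[(c\cdot A)\,\phi(f^0)]=0\ \text{ for every bounded }\phi.\tag{18}$$
For $|t|\le1$, let $\mu_t$ be the law on $[0,1]$ with distribution function $y-t\min(y,1-y)$. It is non-atomic and has mean $\frac12+\frac t4$. Write $e(a)=\mathbb E[(f^0-Z)^2\mid A=a]$.

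*Lower bound in (i).* Let $A$ be uniform on $S$, and let $Z$ have law $\mu_{\pm v_l}$ on the cell $\pm w_l$. By (18),
$$\mathcal U(f^*)=\frac1r\Big\|\sum_lv_lw_l\Big\|_1\int_0^1\min(y,1-y)\,dy=\frac{\zeta}{4r}.$$
Taking $\phi(y)=y$ in (18) shows that $f^0$ has the same mean on $w_1$ and on $-w_1$. The means of $Z$ on these two cells differ by $\frac12$, so $e(w_1)+e(-w_1)\ge\frac18$. Therefore $\mathcal R(f^0)-\mathcal R(f^*)\ge1/(16r)$, and $C_r\ge1/(4\zeta)$.

*Lower bound in (ii).* Let $A$ be uniform on $\{\pm1\}^r$. Put $h=\sqrt\zeta$, which is at most $\frac14$ for large $r$. On the cell $\pm w_l$, let $Z/h$ have law $\mu_{\pm v_l}$. On every cell outside $S$, let $Z$ be uniform on $[\frac12,1]$. In the first formula of (18), the cells outside $S$ cancel in opposite pairs. Hence
$$\mathcal U(f^*)=2^{-r-1}\zeta h=\zeta^{3/2+o(1)}.$$

Take $\phi(y)=(h-y)_+$ on $[0,1]$. This function is $1$-Lipschitz, and the means of $\phi(Z)$ on $w_1$ and $-w_1$ differ by $h/2$. On cells outside $S$,
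$$0\le\phi(f^0)\le h\,\mathbf 1\{f^0<\tfrac14\}\le16h\,(f^0-Z)^2.$$
Let $\bar e=\sum_ae(a)$. Since $|c\cdot a|\le r/\zeta$, the second formula of (18) gives
$$\frac h2-\sqrt{2\bar e}\ \le\ \Big|\mathbb E[\phi(f^0)\mid A=w_1]-\mathbb E[\phi(f^0)\mid A=-w_1]\Big|\ \le\ \frac{16rh}{\zeta}\,\bar e.$$
Thus $\bar e\ge\min\{h^2/32,\ \zeta/(64r)\}=\zeta/(64r)$, and
$$\mathcal R(f^0)-\mathcal R(f^*)=2^{-r}\bar e\ge\zeta^{1+o(1)}.$$
Since $e^{O(r)}=\zeta^{-o(1)}$, a bound of the form $e^{O(r)}\,\mathcal U(f^*)^\alpha$ forces $\alpha\le\frac23$. ∎

**Proof of the Corollary.** We use the stability argument of Shalev-Shwartz et al. (2009). Let $\epsilon=\mathbb E|\hat f-f^*|$. By Cauchy–Schwarz, $\beta\mapsto\ell_{\beta,a}(z)$ is $G(a)$-Lipschitz, where
$$G(a)^2=\sum_j\frac{(\mathbf 1_j(a)-p_j)^2}{p_j},\qquad\mathbb E\,G(A)^2\le K.$$
By strong concavity, replacing observation $l$ with an independent copy $(X',A')$ moves $\hat\beta$ by at most $(G(A^l)+G(A'))/(\gamma n)$. By exchangeability, the empirical mean of $\ell_{\hat\beta,A}(\hat f)$ then exceeds its population mean by at most $2K/(\gamma n)$ in expectation.

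The function $\ell_{\beta,a}$ is $1$-Lipschitz on $[0,1]$. So $|\mathbb E\ell_{\beta,A}(\hat f)-D(\beta)|\le\epsilon$ for every fixed $\beta$. Comparing $\hat\beta$ with a fixed $\beta^\circ$ in the empirical objective gives
$$\mathbb E\,\Gamma(\hat\beta)\le\Gamma(\beta^\circ)+\frac\gamma2\|\beta^\circ\|^2+\frac{2K}{\gamma n}+2\epsilon.$$
For $\beta^\circ=\beta^\star$, the first two terms equal $\gamma B^2/2$. For $\beta^\circ=(\beta^\star)^h$ with the best $h$, they are at most $\kappa\sqrt{\gamma/12}\le\kappa\sqrt\gamma/3$. Together with (13) and Jensen's inequality, this bounds $\mathbb E|f_{\hat\beta}-f^\delta|$.

Finally, condition on the sample. The predictor $\hat f^\delta$ minimizes (2) at $z=\hat f$, so
$$\mathcal L(\hat f^\delta,\hat\beta)-D(\hat\beta)\le\mathbb E\big[(\hat f^\delta-f_{\hat\beta})(\hat f-Z)\big]\le\epsilon.$$
By (11), $\mathbb E|\hat f^\delta-f_{\hat\beta}|\le2\sqrt{L\epsilon}$. The triangle inequality and $2\sqrt2+2\le5$ complete the proof. ∎
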